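# Testing for Quantile Sample Selection with Many Small Cells

Claude

*Autonomous unpublished manuscript*

**Abstract** A test for sample selection in conditional quantiles can be confined to a set of quantile ranks, in order to learn where in the distribution selection operates. This paper determines the cost of doing so when discrete covariates split the selected sample into $N$ cells of $k$ observations. We construct rank tests that are valid in finite samples and estimate no conditional quantile. Let $\ell=\min\{k,\log(eN)\}$. The smallest detectable mean squared deviation from the null is of order $1/(k\sqrt N)$ over all ranks, $1/(k\sqrt N)+(k\ell^3)^{-3/2}$ over a proper subinterval, and $1/(k\ell)$ over a finite grid. These rates are minimax for all $N\ge1$ and $k\ge5$. If power is required only strictly inside the interval, cells of order $\log N$ are necessary and sufficient to recover the first rate. For much smaller cells, the detection boundary falls exponentially in $k$, and we find the exact exponent. With fixed $k$, consistency fails even if all cells share one copula.

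**Key-Words:** Conditional Quantile Function, Sample Selection, Incidental Parameters, Minimax Testing, Rank Statistics.

## 1 Introduction

Empirical work on wages asks both whether employment is selective and which part of the wage distribution is affected. The model of Arellano and Bonhomme (2017) lets the answer vary with the quantile rank. Corradi and Gutknecht (2021), henceforth CG, test nonparametrically whether the propensity score enters the conditional quantiles. A distinctive feature of their null hypothesis is that it can be restricted to a set $\mathcal T$ of ranks, for instance those below the median.

Their theory starts from a consistent estimator of the conditional quantile function. Discrete covariates then appear harmless, since a fixed number of cells does not affect convergence rates. In their application, however, all covariates are discrete and the cells are numerous. Marital status, education, region and year give about two hundred cells for each year of age, before children are counted, and each sample has fewer than 8,000 workers. CG smooth across cells, which relies on the cells being similar.

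In this paper, we ask how many observations per cell are needed to test for selection on $\mathcal T$ without such a restriction. Suppose there are $N$ cells with $k$ selected observations each, and let $\ell=\min\{k,\log(eN)\}$. We measure a deviation from the null by the mean square of CG's moment function. The answer depends on the shape of $\mathcal T$:

| Null imposed on | Power required on | Smallest detectable deviation | Cell size needed for the rate $1/(k\sqrt N)$ |
|---|---|---|---|
| all ranks | all ranks | $1/(k\sqrt N)$ | five suffice |
| an interval | an inner interval | $e^{-(g_*+o(1))k}$ if $1\ll k\ll\log N$ | order $\log N$ |
| an interval | the same interval | $1/(k\sqrt N)+(k\ell^3)^{-3/2}$ | order $N/\log^9N$ |
| a finite grid | the same grid | $1/(k\ell)$ | none suffices |

Here $g_*$ is a value of the Green function of the untested ranks. Small cells therefore reveal whether there is selection, but only partly where it is. In particular, replacing an interval by a grid of ranks is not merely a numerical approximation. On a grid, additional cells improve the rate by at most a logarithm.

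The upper bounds rest on one identity. The deviation from the null, viewed as a function of the rank, has $k-4$ moments that can be estimated without bias from within-cell ranks. The lower bounds show that no other use of the data improves the rates. They hold in the Arellano–Bonhomme model with a binary instrument and a known propensity score.

The closest results concern full conditional independence with many cells (Canonne et al., 2018; Neykov et al., 2021; Kim et al., 2023). That problem corresponds to our first row, which serves as a benchmark. Quantile significance tests (Volgushev et al., 2013; CG) require consistently estimable quantiles. The fixed effects literature studies slope coefficients, either with large groups (Kato et al., 2012; Galvao et al., 2020) or through identified sets (Rosen, 2012; Khan and Tamer, 2026). To our knowledge, the last three rows are new.

Several of our tools are established. Our statistic is a weighted relative of that of Hoeffding (1948), built from energy distances (Székely and Rizzo, 2013). Pairing polynomial approximation with moment matching follows Lepski et al. (1999), Juditsky and Nemirovski (2002) and Wu and Yang (2019). The resolution $(k\ell)^{-1/2}$ behind our grid rate also governs the estimation of binomial mixtures (Tian et al., 2017; Vinayak et al., 2019).

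Section 2 describes the set-up. Section 3 introduces the statistic and treats power over all of $\mathcal T$. Section 4 directs power at an inner interval. Section 5 considers a common copula, and Section 6 concludes. All proofs are in Appendix A.

## 2 Set-Up

The outcome $y_i=q(x_i,u_i)$ is observed when $s_i=1\{v_i\le p_i\}$ equals one, where $p_i=p(x_i,z_i)$ is the propensity score and $q(x,\cdot)$ is strictly increasing. Given $x_i$, the pair $(u_i,v_i)$ has uniform marginals and is independent of the instrument $z_i$. As in CG, its copula may depend on $x_i$. The covariate takes values in $\{1,\dots,N\}$, and we condition on the number of selected individuals in each cell. Our tests use only the following assumption.

**A.1** Each cell $x$ contains $k\ge5$ selected observations $(y_{xi},p_{xi})\in\mathbb R\times[0,1]$. These are i.i.d. within cells and independent across cells. The distribution function $F_x$ of $y_{xi}$ is continuous.

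Let $q_\tau(x)$ be the $\tau$-quantile of $F_x$. For a compact set $\mathcal T\subseteq[0,1]$, the null hypothesis of CG is

$$H_0(\mathcal T):\quad \Pr\big(y\le q_\tau(x)\mid x,p,s=1\big)=\tau\quad\text{a.s., for all }x\text{ and all }\tau\in\mathcal T\cap(0,1).$$

Define their moment function within a cell, and its mean square, by

$$\Lambda_x(\tau,\zeta)=\mathrm E\big[(1\{F_x(y_{xi})\le\tau\}-\tau)\,1\{p_{xi}\le\zeta\}\big],\qquad m_x(\tau)=\int_0^1\Lambda_x(\tau,\zeta)^2d\zeta,\qquad m=\frac1N\sum_xm_x .$$

The null holds if and only if $m=0$ on $\mathcal T$. Each $\Lambda_x(\cdot,\zeta)$ is 1-Lipschitz and bounded by $1/4$. Hence $m\le1/16$, and $m$ belongs to the class $\mathcal M$ of functions $[0,1]\to[0,1]$ with a 1-Lipschitz square root. Writing $d(\tau)=\operatorname{dist}(\tau,\mathcal T)$, the null implies

$$m\le d^2. \tag{1}$$

We treat $p_i$ as known. It may be replaced by any fixed $[0,1]$-valued function of $(x_i,z_i)$, such as the rescaled instrument or a score fitted on another sample. Since the quantile restriction then holds given $z_i$, by CG's Assumption A.Q, the level of our tests is unaffected. Power then refers to the $m$ generated by that function.

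For an interval or finite set $\mathcal S\subseteq\mathcal T$, let $\theta(m)$ be the average of $m$ over $\mathcal S$. Fix $\alpha\in(0,1/4)$. The *detection boundary* $\rho_{N,k}(\mathcal T,\mathcal S)$ is the infimum of the $\rho>0$ for which some test has level $\alpha$ under $H_0(\mathcal T)$ and power at least $1-\alpha$ whenever $\theta(m)\ge\rho$. Both requirements are uniform over A.1.

All our lower bounds remain valid if the model is restricted to the selection model above, with a binary instrument and known $p_i\in\{1/3,2/3\}$. Constants $c,C>0$, and those implicit in $\asymp$, depend only on $(\alpha,\mathcal T,\mathcal S)$. Integrals without limits are over $[0,1]$.

## 3 First Test

Within a cell, order the observations by their outcomes and let $p_{(1)},\dots,p_{(k)}$ be the accompanying scores. Set $\xi_i=1\{p_{(i)}\le\cdot\}\in L^2[0,1]$, so that $\langle\xi_i,\xi_{i'}\rangle=1-\max\{p_{(i)},p_{(i')}\}$. For $2\le j\le k-3$, we compare the $j$ observations below the $(j+1)$-th with those above it:

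$$\widehat m_{x,j}=\frac{1}{(k-1)(k-2)(k-3)(k-4)}\sum_{i_1\ne i_2\le j}\ \sum_{i_3\ne i_4\ge j+2}\langle\xi_{i_1}-\xi_{i_3},\,\xi_{i_2}-\xi_{i_4}\rangle .$$

Let $K=k-5$ and $B_l(\tau)=\binom Kl\tau^l(1-\tau)^{K-l}$. Any polynomial $W$ of degree at most $K$ can be written as $W=\sum_{l=0}^K\beta_lB_l$. Put $W^\sharp=\sum_l|\beta_l|B_l$ and define

$$Z(W)=\frac1{Nk}\sum_{x=1}^N\sum_{l=0}^K\beta_l\,\widehat m_{x,l+2},\qquad V_W(m)=\frac{500}{Nk}\int W^\sharp\int W^\sharp\,(m+k^{-1}).$$

The test with weight $W$ rejects when

$$Z(W)>\int\max\{W,0\}\,d^2+\sqrt{V_W(d^2)/\alpha}. \tag{2}$$

The critical value depends on no unknown quantity.

**Theorem 1:** *Let A.1 hold. For every polynomial $W$ of degree at most $k-5$,*

*(i) $\mathrm E\,Z(W)=\int Wm$ and $\operatorname{Var}Z(W)\le V_W(m)$;*

*(ii) the test (2) has level $\alpha$ under $H_0(\mathcal T)$, for every $N$.*

Part (i) is exact, although no cell quantile can be estimated consistently when $k$ is fixed. For example, take $\mathcal T=[a,b]$, $k=7$ and $W(\tau)=(\tau-a)(b-\tau)$. Then $\mathrm E\,Z(W)\le0$ under the null, however strong selection is outside $\mathcal T$. This weight has power only if selection inside $\mathcal T$ outweighs that outside. Weights of higher degree separate the two regions more sharply, at the price of a larger variance. The next result gives the best attainable trade-off.

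**Theorem 2:** *Let $\ell=\min\{k,\log(eN)\}$. Uniformly over $N\ge1$ and $k\ge5$:*

*(i) if $\mathcal T=[0,1]$, then $\rho_{N,k}(\mathcal T,\mathcal T)\asymp\dfrac1{k\sqrt N}$;*

*(ii) if $\mathcal T=[a,b]\ne[0,1]$ with $a<b$, then $\rho_{N,k}(\mathcal T,\mathcal T)\asymp\dfrac1{k\sqrt N}+\dfrac1{(k\ell^3)^{3/2}}$;*

*(iii) if $\mathcal T\subset(0,1)$ is finite and non-empty, then $\rho_{N,k}(\mathcal T,\mathcal T)\asymp\dfrac1{k\ell}$.*

*In each case the rate is attained by a test of the form (2).*

For fixed $k$ and $N\to\infty$, the boundary stays at order $k^{-6}$ on an interval and $k^{-2}$ on a grid. This is a failure of identification: populations of cells with and without selection on $\mathcal T$ can generate the same distribution of the data.

In part (ii), the rate of part (i) is recovered exactly when $k\gtrsim N/\log^9N$. Up to logarithms, each cell must then hold the square root of the total sample. The obstacle is selection located at an endpoint of $\mathcal T$, which is hard to tell from selection just outside.

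## 4 Second Test

We now keep the null on $\mathcal T=[a,b]\ne[0,1]$, but require power only on $\mathcal S=[a',b']$ with $a<a'<b'<b$. Let $\mathcal E$ be the closure of $[0,1]\setminus\mathcal T$. A good weight is large on $\mathcal S$ and small on $\mathcal E$. The extent to which a polynomial can be both is measured by

$$g(\tau)=\sup\Big\{\frac{\log|R(\tau)|}{\deg R}:\ R\text{ a non-constant real polynomial},\ \max_{\mathcal E}|R|\le1\Big\},\qquad g_*=\inf_{\tau\in\mathcal S}g(\tau).$$

This is the Green function of $\mathbb C\setminus\mathcal E$ with pole at infinity (Ransford, 1995, Chapter 5), although our proofs use only the definition. We have $0<g_*<\infty$, by the choice $R=1+(\tau-a)(b-\tau)$ and inequality (3) below.

**Theorem 3:** *Write $\rho_{N,k}=\rho_{N,k}(\mathcal T,\mathcal S)$.*

*(i) For all $N\ge1$ and $k\ge5$,*

$$c\Big(\frac1{k\sqrt N}+k^{-6}e^{-g_*k}\Big)\le\rho_{N,k}\le C\Big(\frac1{k\sqrt N}+e^{-ck}\Big).$$

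*(ii) For every $\varepsilon>0$ there is $C_\varepsilon$ such that $\rho_{N,k}\le C_\varepsilon\big(e^{-(g_*-\varepsilon)k}+e^{C_\varepsilon k}/\sqrt N\big)$. Consequently, if $k\to\infty$ and $k=o(\log N)$,*

$$k^{-1}\log\rho_{N,k}\to-g_* .$$

*The upper bounds are attained by tests of the form (2).*

By part (i), localization has no cost in rate once $k\ge C\log N$. The cost is unbounded as $N\to\infty$ if $k\le(1/2-\varepsilon)\log N/g_*$. Any fixed margin between $\mathcal S$ and the untested ranks thus reduces the required cell size from nearly $N$ to order $\log N$.

For $\mathcal T=[0,b]$, the exponent is explicit:

$$g_*=\operatorname{arccosh}\frac{1+b-2b'}{1-b}.$$

Suppose the null is that there is no selection below the median, and power is sought between the 10% and 25% quantiles. Then $e^{g_*}=2+\sqrt3$. In the regime of part (ii), the boundary falls at a geometric rate of about 3.7 per additional observation in each cell.

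## 5 Common Copula

The lower bounds above let the copula vary across cells, whereas empirical implementations often use one copula for all. That restriction does not restore consistency.

**Theorem 4:** *Let $\mathcal T\ne[0,1]$ be compact, and fix $k$. There are copulas $C^0$ and $C^1$ such that, in a design with a binary instrument and known propensity score:*

*(i) if all cells have copula $C^0$, then $H_0(\mathcal T)$ holds, while if all have copula $C^1$, then $m(\tau)>0$ for every $\tau\in\mathcal T\cap(0,1)$;*

*(ii) for every $N$, if a test has level $\alpha$ under $C^0$ for all outcome functions $q$, then the infimum over $q$ of its power under $C^1$ is at most $\alpha$.*

In this design $m$ depends on neither $q$ nor $N$. The detection boundary therefore stays bounded away from zero as $N\to\infty$.

## 6 Conclusion

With many small cells, five observations per cell suffice to detect sample selection at the optimal rate. Locating it at the same rate requires cells of logarithmic size if a margin is allowed, and of nearly square-root size otherwise. On a finite grid of ranks, no cell size achieves that rate. Sharper conclusions about particular quantiles must draw on further restrictions, such as similarity across cells.

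Some questions remain open. We determine the order of the logarithmic threshold but not its constant, and Theorem 4 gives no rate. Smoothness of the outcome density given the instrument, which we do not assume, could change the polynomial rates. Finally, the critical value in (2) is conservative, and we have not studied its calibration in practice.

## Appendix A

**Preliminaries**

We use Bernstein's inequality for polynomials (Ransford, 1995, Chapter 5). If $R$ has degree at most $D$ and $|R|\le1$ on $[-1,1]$, then $|R(\zeta)|\le|\zeta+\sqrt{\zeta^2-1}|^D$ for complex $\zeta$, taking the branch of modulus at least one. It has two consequences:

$$|R|\le1\text{ on an interval of length }\lambda\ \Longrightarrow\ |R|\le e^{2D\sqrt{\kappa/\lambda}}\text{ at real points within distance }\kappa\text{ of it}, \tag{3}$$

$$|R|\le1\text{ on }[-1,0]\ \Longrightarrow\ |R(\zeta)|\le(4|\zeta|+3)^D\text{ for all complex }\zeta. \tag{4}$$

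The operation $\sharp$ can be defined in the Bernstein basis of any degree, and it is subadditive. A product of two basis elements is a positive multiple of a basis element of the summed degree. Hence $\sharp$ is also submultiplicative, and raising the degree does not increase it.

In the upper bounds of Theorems 2(ii)–(iii) and 3, we may assume that $k\ge k_0$ for a large constant $k_0$. For smaller $k$, the claimed bounds are bounded away from zero, while $\rho_{N,k}\le1/16$.

**Auxiliary Lemmas**

**Lemma 1:** *Under A.1, $\mathrm E\,\widehat m_{x,j}=k\int B_{j-2}m_x$ and $\operatorname{Var}\widehat m_{x,j}\le500k^{-1}(\mathrm E\,\widehat m_{x,j}+k^{-1})$.*

*Proof.* Drop the index $x$ from $\widehat m_{x,j}$. Put $k_1=k-1$, $j'=k_1-j$ and $(r)_i=r(r-1)\cdots(r-i+1)$.

The $(j+1)$-th smallest value of $F_x(y_{xi})$ has density $k\binom{k_1}j\tau^j(1-\tau)^{j'}$. Given that it equals $\tau$, the lower and upper groups are, up to ordering, independent i.i.d. samples from the laws conditional on $F_x(y)\le\tau$ and on $F_x(y)>\tau$. Let $H_-$ and $H_+$ be the corresponding distribution functions of $p$. Since $\Lambda_x(\tau,\cdot)=\tau(1-\tau)(H_--H_+)$,

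$$\mathrm E\,\widehat m_j=\frac{(j)_2(j')_2}{(k_1)_4}\,k\binom{k_1}j\int\tau^{j-2}(1-\tau)^{j'-2}m_x=k\int B_{j-2}m_x .$$

For the variance, let

$$Y=k_1^{-2}\Big\|j'\sum_{i\le j}\xi_i-j\sum_{i\ge j+2}\xi_i\Big\| .$$

Then $k_1^4Y^2$ is the sum in the definition of $\widehat m_j$, with repeated indices allowed. There are at most $jj'k_1\le k_1^3/4$ additional terms, each bounded by one. Thus

$$\widehat m_j=\gamma(Y^2+e),\qquad |e|\le\frac1{4k_1},\qquad\gamma=\frac{k_1^4}{(k_1)_4}\le\frac{32}3 .$$

Replacing one observation changes at most one member of each group, so it changes $Y$ by at most $1/k_1$. Let $Y_i$ be the value of $Y$ after redrawing observation $i$. The Efron–Stein inequality gives

$$\operatorname{Var}Y^2\le\sum_i\mathrm E(Y^2-Y_i^2)_+^2\le4k\,k_1^{-2}\,\mathrm E\,Y^2 .$$

Therefore

$$\operatorname{Var}\widehat m_j\le2\gamma^2\Big\{\frac{4k}{k_1^2}\Big(\frac{\mathrm E\,\widehat m_j}\gamma+\frac1{4k_1}\Big)+\frac1{16k_1^2}\Big\}\le\frac{134\,\mathrm E\,\widehat m_j}k+\frac{467}{k^2},$$

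where we used $k/k_1\le5/4$. ∎

**Lemma 2:** *Let $W\ge0$ on $[0,1]$ and $\rho>0$. Suppose that for all $m\in\mathcal M$,*

$$\text{(a) }\int Wd^2\le C\rho,\qquad\text{(b) }\theta(m)\le C\Big(\int Wm+\rho\Big),\qquad\text{(c) }V_W(m)\le C\rho\Big(\int Wm+\rho\Big).$$

*Then the test (2) has power at least $1-\alpha$ whenever $\theta(m)\ge C'\rho$, where $C'$ depends only on $C$ and $\alpha$.*

*Proof.* Since $d^2\in\mathcal M$, conditions (a) and (c) bound the critical value by $C_1\rho$. By (b), $\mu=\int Wm$ is at least $(C'/C-1)\rho$. By Theorem 1(i), which relies only on Lemma 1, the acceptance probability is at most $C\rho(\mu+\rho)/(\mu-C_1\rho)^2$. This is below $\alpha$ for large $C'$. ∎

**Lemma 3:** *Let $\mathcal T$ be a proper subinterval of $[0,1]$. For $H>0$, let $W_H$ be the sum of the $B_l$ with $\operatorname{dist}(l/K,\mathcal E)\ge H/2$. Then $0\le W_H=W_H^\sharp\le1$. Moreover, $W_H(\tau)\ge1-2e^{-KH^2/2}$ if $\operatorname{dist}(\tau,\mathcal E)\ge H$, and*

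$$\int W_Hd^2\le Ck^{-3/2}e^{-KH^2/2}.$$

*Proof.* $W_H(\tau)$ is a binomial probability. Hoeffding's inequality gives the lower bound. It also gives $W_H\le2\exp\{-2K(H/2+d)^2\}$ on $\mathcal E$, which we integrate against $d^2$. ∎

For the next lemma, set

$$L=\max\{100,\lfloor c_0\ell\rfloor\},\qquad h=12\sqrt{L/k},\qquad M=\lfloor K/4\rfloor,\qquad G=e^{10L}.$$

Take $c_0\le1/80$ small and $k_0$ large, so that $h\le1/2$, and also $h\le b-a$ when $\mathcal T=[a,b]$. Then $L\asymp\ell$, $G\le CN^{1/8}$ and $k/8\le M\le k/4$. Also, $K_0=K-2M$ satisfies $K_0\ge k/4\ge4L$.

**Lemma 4:** *Let $R\ge0$ be a polynomial of degree at most $4L$ with $R\le1$ on $[-1,0]$. For $\tau_0\in[0,1]$, write $\Delta=\tau-\tau_0$ and $W(\tau)=R(\Delta/h)(1-\Delta^2)^M$. Then*

$$\text{(i) }\int_{|\Delta|\ge h}W\Delta^2\le Ce^{-4L}k^{-3/2},\qquad\text{(ii) }W^\sharp\le G\,e^{-M\Delta^2/2}.$$

*In particular, for $m\in\mathcal M$,*

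$$\int W^\sharp\le CGk^{-1/2},\qquad\int W^\sharp(m+k^{-1})\le CGk^{-1/2}\big(m(\tau_0)+k^{-1}\big). \tag{5}$$

*Proof.* Put $w=\Delta/h$, so that $M\Delta^2\ge18Lw^2$.

(i) For $|w|\ge1$, inequality (4) gives $R(w)\le(7|w|)^{4L}\le e^{8Lw^2}$. Hence $W\le e^{-M\Delta^2/2}\le e^{-4L}e^{-M\Delta^2/4}$ there, and the claim follows by integration.

(ii) Let $\eta_1,\dots,\eta_{K_0}$ be i.i.d. Bernoulli$(\tau)$. For $r\le K_0$, let $U$ be the average of $\prod_{i\in I}(\eta_i-\tau_0)$ over all subsets $I$ of size $r$. Then $U$ is a function of $\sum_i\eta_i$ with mean $\Delta^r$. Its values are therefore the Bernstein coefficients of $\Delta^r$ in degree $K_0$, and $(\Delta^r)^\sharp=\mathrm E|U|$.

Two independent uniformly drawn subsets of size $r$ share exactly $i$ elements with probability at most $\binom ri(r/K_0)^i$. Since $\mathrm E(\eta_1-\tau_0)^2\le1$,

$$\mathrm E\,U^2\le\sum_i\binom ri\Big(\frac r{K_0}\Big)^i\Delta^{2(r-i)}=\Big(\frac r{K_0}+\Delta^2\Big)^r .$$

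For $r\le4L$ we have $r/K_0\le h^2$, so $(w^r)^\sharp\le(1+w^2)^{r/2}$.

By (4) and Cauchy's estimate, the coefficients of $R$ are at most $7^{4L}$ in absolute value. Both factors of $1-\Delta^2=(1-\Delta)(1+\Delta)$ have non-negative Bernstein coefficients. Thus

$$W^\sharp\le(4L+1)\,7^{4L}(1+w^2)^{2L}e^{-M\Delta^2}\le Ge^{-M\Delta^2/2}.$$

Finally, (5) follows from $m(\tau)\le2m(\tau_0)+2\Delta^2$. ∎

The lower bounds use the following design. Let $z\in\{0,1\}$ have $\Pr(z=0)=2/3$, with propensity scores $1/3$ at $z=0$ and $2/3$ at $z=1$. Take a step function $\psi$ with $|\psi|\le1/3$ and $\int\psi=0$. Let $(u,v)$ have density

$$1+\psi(u),\qquad1-3\psi(u),\qquad1+2\psi(u)$$

for $v$ in the lower, middle and upper third of $[0,1]$, respectively. This is a copula density. Among the selected, $u$ is uniform and $\Pr(z=0\mid u)=(1+\psi(u))/2$. Hence

$$m_x(\tau)=\frac1{12}\Big(\int_0^\tau\psi\Big)^2. \tag{6}$$

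The law of $(z,s)$ does not depend on $\psi$ or $q$, so unselected observations carry no information.

Now let $\varphi$ be piecewise linear, $\tfrac13$-Lipschitz and zero outside $[-\lambda,\lambda]$. For a location $t\in[\lambda,1-\lambda]$, take $\psi(u)=\varphi'(u-t)$. Let $q(x,\cdot)$ map $[0,t-\lambda]$, $[t-\lambda,t+\lambda]$ and $[t+\lambda,1]$ affinely onto $[0,1]$, $[1,2]$ and $[2,3]$. Call the resulting law of a selected observation $P_t$. By (6), it has

$$m_x(\tau)=\varphi(\tau-t)^2/12 .$$

The three blocks have probabilities $t-\lambda$, $2\lambda$ and $1-t-\lambda$, and the law within each block does not depend on $t$. Thus $P_t$ is affine in $t$. Let $Q_\nu$ be the law of the sample when the $N$ cells have independent locations drawn from $\nu$. Put $L'=\min\{k,\lceil\log N\rceil+3\}$, so that $L'\asymp\ell$.

**Lemma 5:** *(i) If $\nu_0$ and $\nu_1$ share their first $k$ moments, then $Q_{\nu_0}=Q_{\nu_1}$.*

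*(ii) For each $t_*\in(0,1)$ there is $c_1>0$ with the following property. If $\lambda\le c_1$, and $\nu_0,\nu_1$ share their first $L'$ moments and are supported within $c_1\sqrt{L'/k}$ of $t_*$, then $\operatorname{TV}(Q_{\nu_0},Q_{\nu_1})\le1/64$.*

*(iii) In all cases of Theorems 2 and 3, $\rho_{N,k}\ge c/(k\sqrt N)$.*

*Proof.* (i) The product measure $P_t^{\otimes k}$ is a polynomial of degree $k$ in $t$.

(ii) By (i), we may assume $L'<k$. Take $c_1\le\min\{t_*,1-t_*\}/2$. Then $dP_t/dP_{t_*}=1+(t-t_*)\omega$, where $\omega$ has mean zero and variance

$$\chi^2=\frac1{t_*-\lambda}+\frac1{1-t_*-\lambda}\le\frac4{\min\{t_*,1-t_*\}} .$$

In the likelihood ratio of a cell, the coefficient of $(t-t_*)^r$ has second moment $\binom kr\chi^{2r}\le(ek\chi^2/r)^r$. Terms with $r\le L'$ cancel between the two mixtures. For small $c_1$, their total variation distance in one cell is therefore at most

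$$\sum_{r>L'}(c_1\chi\sqrt e)^r\le4^{-L'}\le\frac1{64N}.$$

Summing over cells proves the claim.

(iii) Take $q(x,u)=u$ and $\psi=\pm\epsilon\operatorname{sign}(1/2-u)$, with independent fair signs across cells and $\epsilon^2=1/(9k\sqrt N)$. By (6), $\theta(m)=c\epsilon^2$. The chi-square divergence of this mixture from $\psi=0$ is

$$\Big(\frac{(1+\epsilon^2)^k+(1-\epsilon^2)^k}2\Big)^N-1\le\cosh(k\epsilon^2)^N-1\le e^{1/162}-1 .$$

The total variation distance is thus below $0.04$, whereas a successful test requires at least $1-2\alpha>1/2$. ∎

**Lemma 6:** *Let $\mathcal S$ be an interval of length at least $2\kappa$, where $\kappa^3\le C/k$. Take $\lambda=\kappa$ and $\varphi(\Delta)=(\kappa-|\Delta|)_+/3$. Let $t_0\in\mathcal S$ be a location, and let $A$ be a compact set of locations at which $P_t$ satisfies the null. Suppose that*

$$|R(t_0)|\le\Phi\max_A|R|$$

*for all polynomials of degree at most $D$. Suppose also that either $D=k$, or $D=L'$ and the conditions on $\lambda$ and on the support in Lemma 5(ii) hold for $A\cup\{t_0\}$. Then $\rho_{N,k}\ge c\kappa^3/\Phi$.*

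*Proof.* If $N<16\Phi$, then $\kappa^3/\Phi\le C/(kN)$, and Lemma 5(iii) suffices. Assume $N\ge16\Phi$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma=\sigma_+-\sigma_-$ on $A$, of norm at most $\Phi$, with $\int R\,d\sigma=R(t_0)$ whenever $\deg R\le D$. Taking $R=1$ shows that $\sigma_+$ and $\sigma_-+\delta_{t_0}$ have the same mass, which is at most $\Phi$. Normalize them to probability measures $\nu_0$ and $\nu_1$. These share $D$ moments, $\nu_0$ is supported on $A$, and $\nu_1\{t_0\}\ge1/\Phi$.

By Chebyshev's inequality, with probability at least $3/4$ under $\nu_1$, at least $N/(2\Phi)$ cells are located at $t_0$. At least half of the tent $\varphi(\cdot-t_0)$ lies over $\mathcal S$, so on that event $\theta(m)\ge c\kappa^3/\Phi$. A test with level $\alpha$ and power $1-\alpha$ at this separation would give

$$\operatorname{TV}(Q_{\nu_0},Q_{\nu_1})\ge\tfrac34(1-\alpha)-\alpha>\tfrac1{64}.$$

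This contradicts Lemma 5. ∎

**Proofs of Theorems 1 to 4**

**Proof of Theorem 1:** The formula for the mean follows from Lemma 1. By the Cauchy–Schwarz inequality and Lemma 1,

$$\operatorname{Var}\Big(\frac1k\sum_l\beta_l\widehat m_{x,l+2}\Big)\le\Big(\frac1k\sum_l|\beta_l|\Big)\frac1k\sum_l|\beta_l|\operatorname{Var}\widehat m_{x,l+2}\le\frac{500}k\int W^\sharp\int W^\sharp(m_x+k^{-1}),$$

where we used $\int B_l=1/(K+1)\ge1/k$. Independence across cells gives (i). Part (ii) follows from (i), (1) and Chebyshev's inequality. ∎

**Proof of Theorem 2:**

**(i)** Apply Lemma 2 with $W=1$ and $\rho=1/(k\sqrt N)$. The lower bound is Lemma 5(iii).

For the remaining parts, let $T_L$ be the Chebyshev polynomial of degree $L$ and define

$$J(w)=\frac{T_L(1+2w)-1}{2L^2w}=\prod_{i=1}^{L-1}\Big(1+\frac w{\sin^2(\pi i/L)}\Big).$$

The two expressions agree because they have the same zeros and equal one at $w=0$. The first gives $J(-\sin^2\phi)=\{\sin(L\phi)/(L\sin\phi)\}^2$. Hence

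$$0\le J(w)\le\min\Big\{1,\frac1{L^2|w|}\Big\}\ \text{ on }[-1,0],\qquad J(w)\ge\frac4{\pi^2}\ \text{ on }[-L^{-2},0]. \tag{7}$$

The second gives $J(w)\ge(1+w)^{L-1}$ for $w\ge0$.

**(ii) Upper bound.** Put $\rho=1/(k\sqrt N)+(kL^3)^{-3/2}$ and $H=h/36$. Let $W_a$ be the weight of Lemma 4 with $R=J^4$ and $\tau_0=a$, and let $W_b$ be its mirror image at $b$. Set

$$W=W_H+W_a+W_b,$$

omitting $W_a$ if $a=0$ and $W_b$ if $b=1$. We verify the conditions of Lemma 2.

*Condition (a).* Since $KH^2/2\ge L/36$, Lemma 3 gives $\int W_Hd^2\le Ck^{-3/2}e^{-L/36}\le C\rho$. For $W_a$, note that $d\le|\Delta|$, and that $d=0$ for $0\le\Delta\le h$. By (7) and Lemma 4(i),

$$\int W_ad^2\le\int_0^h\min\Big\{1,\Big(\frac h{L^2\Delta}\Big)^4\Big\}\Delta^2\,d\Delta+Ce^{-4L}k^{-3/2}\le C(kL^3)^{-3/2}.$$

The same bound holds for $W_b$.

*Condition (b).* On $[a,a+H]$ we have $0\le w=\Delta/h\le1/36$. There

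$$W_a\ge(1+w)^{4(L-1)}e^{-2M\Delta^2}\ge\exp\{2(L-1)w-72Lw^2\}\ge e^{-2w}\ge\tfrac12 .$$

Likewise $W_b\ge1/2$ on $[b-H,b]$. At distance at least $H$ from $\mathcal E$, Lemma 3 and $L\ge100$ give $W_H\ge1/2$. Thus $W\ge1/2$ on $\mathcal T$, which implies (b).

*Condition (c).* Integrating $m(a)\le2m(\tau)+2(\tau-a)^2$ over $[a,a+k^{-1/2}]\subset\mathcal T$ gives

$$k^{-1/2}m(a)\le C\Big(\int Wm+k^{-3/2}\Big),$$

and similarly at $b$. By (5) and Lemma 3,

$$\int W^\sharp\le1+CGk^{-1/2},\qquad\int W^\sharp(m+k^{-1})\le CG\Big(\int Wm+k^{-3/2}\Big)+k^{-1}.$$

Therefore

$$V_W(m)\le C\Big\{\frac{G^2}{Nk}\int Wm+\frac1{Nk^2}+\frac{G^2}{Nk^3}\Big\}.$$

Since $G^2\le CN^{1/4}$ and $N^{-3/4}\le CL^{-9}$, condition (c) follows.

**(ii) Lower bound.** By symmetry, assume $a>0$. For a small constant $c_2$, put $h'=c_2\sqrt{L'/k}$ and $\kappa=h'/L'^2$. Apply Lemma 6 with

$$t_0=t_*=a,\qquad A=[a-\kappa-h',\,a-\kappa],\qquad D=L'.$$

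A tent centered in $A$ vanishes on $\mathcal T$, and (3) allows $\Phi=e^2$. Hence $\rho_{N,k}\ge c\kappa^3\asymp(k\ell^3)^{-3/2}$. Lemma 5(iii) supplies the other term.

**(iii) Upper bound.** Put $\delta=h/L=12/\sqrt{kL}$ and $\rho=\delta^2$. For $\tau_0\in\mathcal T$, let $\widetilde W$ be the weight of Lemma 4 with $R(w)=J(-w^2)^2$. By (7), $\widetilde W\ge c$ for $|\Delta|\le\delta$, and $\widetilde W\le\min\{1,(\delta/|\Delta|)^4\}$ for $|\Delta|\le h$. Together with Lemma 4(i), this gives

$$\int\widetilde W\ge c\delta,\qquad\int\widetilde W\Delta^2\le C\delta^3 .$$

Let $W$ be the average over $\tau_0\in\mathcal T$ of $\widetilde W/\int\widetilde W$. Condition (a) holds because $d\le|\Delta|$. Condition (b) holds because $m(\tau_0)\le2m(\tau)+2\Delta^2$. By (5),

$$V_W(m)\le\frac{CG^2L}{Nk}\big(\theta(m)+k^{-1}\big)\le\frac{CG^2L^3}N\,\rho\,\big(\theta(m)+\rho\big).$$

As $G^2L^3\le CN$, condition (c) follows from (b).

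**(iii) Lower bound.** Fix $\tau_0\in\mathcal T$. Put $\delta'=c_2/\sqrt{kL'}$ and $\lambda=2(L'+1)\delta'$, and take

$$\varphi(\Delta)=\tfrac13\operatorname{dist}(\Delta,2\delta'\mathbb Z)\quad\text{for }|\Delta|\le\lambda .$$

Give the location $\tau_0+i\delta'$, $0\le i\le L'+1$, the mass $2^{-L'}\binom{L'+1}i$. Let $\nu_0$ collect the even $i$ and $\nu_1$ the odd $i$. These are probability measures. They share $L'$ moments, because a difference of order $L'+1$ annihilates polynomials of degree $L'$.

For small $c_2$, Lemma 5(ii) applies with $t_*=\tau_0$, and $m$ vanishes at all other points of $\mathcal T$. The null holds under $\nu_0$, while $\theta(m)=\delta'^2/(108|\mathcal T|)$ under $\nu_1$. Thus $\rho_{N,k}\ge c/(k\ell)$. ∎

**Proof of Theorem 3:**

**(i)** For the upper bound, take $W=W_H$ with $H=\operatorname{dist}(\mathcal S,\mathcal E)$. By Lemma 3, $W\ge1/2$ on $\mathcal S$ for $k\ge k_0$, and $\int Wd^2\le Ce^{-ck}$. Also,

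$$V_W(m)\le\frac{500}{Nk}\Big(\int Wm+k^{-1}\Big).$$

Lemma 2 applies with $\rho=1/(k\sqrt N)+e^{-ck}$.

For the lower bound, choose $t_0\in\mathcal S$ with $g(t_0)\le g_*+1/k$, and let $\kappa=c_2/k^2$. Obtain $A$ by shortening each component of $\mathcal E$ by $\kappa$ at both ends. Tents centered in $A$ vanish on $\mathcal T$.

Let $R$ have degree at most $k$. For small $c_2$, inequality (3) gives $\max_{\mathcal E}|R|\le e\max_A|R|$. By the definition of $g$,

$$|R(t_0)|\le e^{kg(t_0)}\max_{\mathcal E}|R|\le e^{2+g_*k}\max_A|R| .$$

Lemma 6 with $D=k$ yields $\rho_{N,k}\ge ck^{-6}e^{-g_*k}$. Lemma 5(iii) supplies the other term.

**(ii)** Constants may now depend on $\varepsilon$, and we may assume $\varepsilon<g_*$. For each $\tau\in\mathcal S$, some polynomial $R$ with $\max_{\mathcal E}|R|\le1$ satisfies $|R(\tau)|>e^{(g_*-\varepsilon)\deg R}$. This inequality persists near $\tau$. By compactness, finitely many such polynomials $R_i$, of degrees $D_i$, serve for all of $\mathcal S$. Set

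$$W=e^{-(g_*-\varepsilon)k}\sum_iR_i^{\,2\lfloor K/(2D_i)\rfloor}.$$

Then $W\ge0$ everywhere, $W\ge c$ on $\mathcal S$, and $W\le Ce^{-(g_*-\varepsilon)k}$ on $\mathcal E$. Submultiplicativity gives $W^\sharp\le e^{Ck}$, so $V_W(m)\le e^{Ck}/N$. Lemma 2 gives the stated bound. The limit follows by combining it with the lower bound in (i) and letting $\varepsilon\downarrow0$. ∎

**Proof of Theorem 4:** We use the design of (6), with the same $\psi$ in every cell.

*Step 1: two copulas with the same rank distribution.* We encode ranks by iterated integrals, as in Chen (1957). Work in the free associative algebra on $e_0,e_1$, truncated above degree $k$, and put

$$X(r)=\tfrac{1+r}2e_0+\tfrac{1-r}2e_1 .$$

For a step function $\psi$ with values $r_j$ on consecutive intervals of lengths $\lambda_j$, define

$$\Sigma(\psi)=\prod_j\exp\{\lambda_jX(r_j)\}=\sum_{i=0}^k\int_{u_1<\dots<u_i}X(\psi(u_1))\cdots X(\psi(u_i))\,du .$$

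The coefficients of degree one determine the length of the domain and the integral of $\psi$. When the domain is $[0,1]$, those of degree $k$, multiplied by $k!$, give the law of the instrument values of a cell listed in increasing order of $u$.

Let $\mathbb G$ be the connected Lie group whose Lie algebra is generated by $e_0,e_1$. Let $\mathbb S\subset\mathbb G$ be the semigroup of all $\Sigma(\psi)$ with $|\psi|\le1/3$, on domains of any length.

We use the following case of Krener's (1974) theorem. If $X_1,X_2$ generate the Lie algebra of a connected Lie group, then for every $\epsilon>0$ the finite products of factors $\exp(\lambda_jX_{i_j})$, with $\lambda_j\ge0$ and $\sum_j\lambda_j\le\epsilon$, form a set with non-empty interior. Applied to $X(\pm1/3)$, it gives arbitrarily short step functions whose $\Sigma$ is interior to $\mathbb S$. Appending further steps preserves this property.

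Choose $[t_1,t_2]\subset(0,1)\setminus\mathcal T$ with $t_1<t_2$. By appending one constant step to a short step function, we obtain a step function on $[t_1,t_2]$ with integral zero whose value $\Sigma_0$ is interior to $\mathbb S$. Extend it by zero to obtain $\psi^0$. For small $\epsilon>0$, the element

$$e^{-t_1X(\epsilon)}\,e^{t_1X(0)}\,\Sigma_0\,e^{(1-t_2)X(0)}\,e^{-(1-t_2)X(-\epsilon)}$$

is close to $\Sigma_0$, so it equals $\Sigma(\widetilde\psi)$ for some step function with $|\widetilde\psi|\le1/3$.

Let $\psi^1$ consist of the value $\epsilon$ for length $t_1$, then $\widetilde\psi$, then $-\epsilon$ for length $1-t_2$. Then $\Sigma(\psi^1)=\Sigma(\psi^0)$. In particular, $\psi^1$ has domain $[0,1]$ and integral zero.

Let $C^0$ and $C^1$ be the copulas generated by $\psi^0$ and $\psi^1$. Outside $(t_1,t_2)$, the primitive of $\psi^0$ is zero, while that of $\psi^1$ is $\epsilon\tau$ or $\epsilon(1-\tau)$. By (6), this proves (i). Moreover, the pattern $\varpi$ recording all within-cell ranks and instrument values has the same law under both copulas.

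*Step 2: reduction to ranks.* We use Ramsey's theorem in the manner of Moran et al. (1985). Fix a test and $\eta>0$. Partition $[0,1]$ into finitely many intervals of length at most $\eta/(Nk^2)$, on each of which $\psi^0$ and $\psi^1$ are constant. Let $q(x,\cdot)$ map the $j$-th interval affinely onto $[n_{xj},n_{xj}+1)$, where the integers $n_{xj}$ increase lexicographically in $(x,j)$.

Under either copula, the fractional parts of the outcomes are i.i.d. uniform and independent of the integer parts and instruments. With probability at least $1-\eta$, the integer parts form a set $I$ of $Nk$ distinct integers. On that event, the rejection probability averaged over the fractional parts is a function $f(I,\varpi)$.

There are finitely many patterns. Color each $Nk$-element set $I\subset\mathbb N$ by the vector $f(I,\cdot)$, rounded to multiples of $\eta$. By Ramsey's theorem, there is an infinite set of integers all of whose $Nk$-element subsets have the same color $\bar f(\cdot)$. Choose the $n_{xj}$ from this set.

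Under either copula, the rejection probability is then within $2\eta$ of $\mathrm E\,\bar f(\varpi)$. By Step 1, this expectation is the same for both. The power under $C^1$ is therefore at most $\alpha+4\eta$, and $\eta$ is arbitrary. ∎
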